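# The Cost of Mutation for Multiversion Searches with Bounded Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Blelloch, Sun and Wei showed that, on purely functional data, $P$ processes can run read-only transactions with constant delay alongside a writer with $O(P)$ delay. We ask how much of this survives when records may be overwritten. We study *searches*, which are read-only transactions that follow one path of pointers. The systems we consider are deterministic, have a single writer and $\Theta(\log P)$-bit words, receive user instructions one at a time, and never abort.

Suppose writes may be slowed by a factor $u$, where $\log^2P\le u\le P$. We give a system that slows searches from the root by a factor $O(\log(2+\log P/\log^2u))$, whatever the in-degrees of the records. Even with polynomial additive delay, this is optimal among systems that compute each word of their initial memory from at most $u$ records. For such systems, the write slowdown needed for delay-free searches is therefore $2^{\Theta(\sqrt{\log P})}$.

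If a search may also make one array access, we need no assumption on initialization. Constant slowdown then forces delay $\Omega(\log P/\log u)$, which is tight for $u\ge2^{\sqrt{\log P}}$. In particular, a writer with $O(P)$ delay forces delay $\Omega(\log P/\log\log P)$ on readers, where the known bound for persistent arrays gives only $\Omega(\log\log P)$. The upper bounds are for heaps and executions of size polynomial in $P$, and they do not collect garbage.

## 1 Introduction

A reader walking through a linked structure must see every record as of a single moment, although a writer keeps changing the structure. Ben-David, Blelloch, Sun and Wei [1] measure the cost of this guarantee by *delay*. Code that takes $\tau$ steps alone has delay $\delta$ if it takes $O(\tau+\delta)$ steps as a transaction. Their system has constant delay for readers and $O(P)$ delay for a single writer, provided that all shared data is purely functional.

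They discuss two ways to allow mutation. Version lists can slow readers asymptotically, and the constant-overhead methods of Driscoll et al. [2] need constant in-degree. This leaves open whether mutation itself is costly.

Known lower bounds do not settle the question. Reading an old version of an array cell can take $\Omega(\log\log P)$ time [3, 4], but this concerns one isolated access. A search uses the same version at every step, and each record it reads can carry hints about the next ones. With constant in-degree, such hints remove the entire cost.

We determine how much they can help in general. We say that transactions have *slowdown* $r$ and *delay* $\delta$ if they take at most $r\tau+\delta$ steps. Suppose the writer has slowdown $u$ and polynomial delay. In the model of Section 2 we show the following.

- Searches from the root can have slowdown $O(\log(2+\log P/\log^2u))$ and constant delay. They are thus delay-free at a subpolynomial write slowdown, $2^{O(\sqrt{\log P})}$.
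- This trade-off is optimal for systems with *local initialization*, even if readers are allowed polynomial delay. Local initialization covers any system that starts from the given heap, its reference counts and empty metadata.
- For *indexed* searches, which may make one array access, constant slowdown forces delay $\Omega(\log P/\log u)$ under arbitrary initialization. This is tight for $u\ge2^{\sqrt{\log P}}$.
- The last lower bound holds even if pointers never change. In that case, delay $O(\log P)$ is achievable with polylogarithmic write slowdown.

| Shared data | Readers | Write slowdown | Cost for readers | Source |
|---|---|---|---|---|
| functional | all | $O(1)$ | delay $O(1)$ | [1] |
| mutable | searches | $u$ | slowdown $\Theta(\log(2+\frac{\log P}{\log^2u}))$ † | 4.3, 5.1 |
| mutable | indexed, $2\le\tau\le\log u$ | $u$ | time $\Theta(\tau\log(2+\frac{\log P}{\tau\log u}))$ | 4.1, 5.1 |
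| mutable | indexed | $u\ge2^{\sqrt{\log P}}$ | delay $\Theta(\frac{\log P}{\log u})$ | 4.2, 5.1 |
| fixed pointers | indexed | $O(\log^5P)$ | delay $\Omega(\frac{\log P}{\log\log P})$ and $O(\log P)$ | 4.2, 5.2 |

*Table 1. Delays are stated for constant read slowdown. The lower bound marked † assumes local initialization. The new upper bounds assume polynomially many records and versions, and do not collect garbage.*

The square root has a simple origin. Whenever the writer changes a record, it can afford to save an image of everything within $h=\Theta(\log u)$ steps of that record. A reader holding an image needs a lookup only when it walks off the image or meets a more recently written record. The ages of records fall into $O(\log P/h)$ scales, and a run of ever younger records can only descend through these scales. So $h$ steps cost $O(h+\log P/h)$ in total.

The lower bounds show that a path of rapidly decreasing ages really is expensive. The main work is to prove that its lookups cannot share probes, even though they all use the same version number.

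## 2 Preliminaries

We use $P$ asynchronous deterministic processes and a memory of $2^w$ words of $w=\Theta(\log P)$ bits. The constant in $w$ is taken large enough for the polynomial quantities below. Each process has $O(1)$ registers, whose initial values do not depend on the data. All other storage is in memory.

An instruction accesses at most one memory word and, as in [1], time counts all instructions. The lower bounds allow any single-word read-modify-write instruction. The upper bounds use only reads and writes. Logarithms are base 2, $[m]=\{0,\dots,m-1\}$, and $o(1)$ refers to $w\to\infty$.

***Transactions.*** The *heap* consists of records, each with one data word and two pointers. One record is the *root*. There is also an immutable array of pointers, the *directory*. A user instruction reads, writes or allocates one record, and costs at least one instruction.

The system learns each user instruction when it is issued. It must return the result before learning the next instruction, or learning that the transaction has ended. Transactions are strictly serializable and never abort, and write transactions run one at a time.

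***Searches.*** A *search* reads the root and then repeatedly follows one pointer of the record it last read. An *indexed search* may also *jump*, at most once, to the record at a chosen position of the directory.

***Slowdown and delay.*** A class of transactions has slowdown $r\ge1$ and delay $\delta\ge1$ if each member with $\tau$ user instructions finishes within $r\tau+\delta$ of its own instructions, under every schedule. It is *delay-free* if $r,\delta=O(1)$.

We write $u$ for the slowdown of write transactions and assume $\log^2P\le u\le P$. Lower bounds for $u=\log^2P$ also apply to faster writers.

***Initialization.*** In general, the initial memory is an arbitrary function of the initial heap. Initialization is *local* if each word is computed by adaptively inspecting at most $u$ records. Inspecting a record reveals its fields and its in-degree. Only Theorem 4.3 assumes locality.

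## 3 The Path Lookup Problem

We abstract the work of a reader as a static problem. Fix integers $1\le L\le w$, $20\le R\le w$ and $N\ge1$, and a power of two $A\ge w^6$. Put
$$\sigma_j=A^{4^j},\qquad \sigma=\sigma_R,\qquad B=\sigma^3,\qquad b=\sigma^{2R},\qquad \beta=Bb,\qquad k=\beta^LN.$$
Since $R\ge20$, we have $\log\beta\le5^R\log A$.

***One record.*** A *depth-$j$ instance* consists of a function $F:[\sigma_j^3]\to\{0,1\}$ and a distribution on its arguments, which we call *keys*. One should think of $F$ as the history of a record. We draw instances recursively, following Pătraşcu and Thorup [3].

At depth 0, $F$ is a uniformly random constant and the key is uniform.

At depth $j\ge1$, concatenate $\sigma_{j-1}^3=\sigma_j/\sigma_{j-1}$ independent depth-$(j-1)$ instances into a function $G$ on $[\sigma_{j-1}^6]$. A key of $G$ is a key of a uniformly chosen subinstance. Write the arguments of $F$ as pairs $(x',x'')\in[\sigma_{j-1}^6]^2$, ordered lexicographically, and choose one of two *modes* by a fair coin.

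- *High.* Set $F(x',x'')=G(x')$. In a key, $x'$ is a key of $G$ and $x''$ is uniform.
- *Low.* Choose $\alpha$ uniformly. Set $F(\alpha,x'')=G(x'')$, and $F=0$ elsewhere. In a key, $x'=\alpha$ and $x''$ is a key of $G$.

Two facts follow by induction. First, $F$ has at most $3\sigma_j/A-2$ constant pieces. Second, over a random instance and key $x$, the mode, $x$ and $F(x)$ are independent and uniform.

***A path of records.*** A *query* is a pair $q=(t,y)$. Here $t=(t_1,\dots,t_L)$ with $t_i=(x_i,z_i)\in[B]\times[b]$, and $y=(y_1,\dots,y_{L+1})\in[\beta]^L\times[N]$. For $1\le i\le L+1$, define
$$e_i=(t_1,\dots,t_{i-1},y_i,\dots,y_{L+1}).$$
Each $e_i$ has $k$ possible values. This indexing is the butterfly used by Pătraşcu [5].

The *input* has an independent depth-$R$ instance $F_{i,e}$ for each *layer* $i\le L$ and each value $e$ of $e_i$. The *answer* to $q$ is the list of bits $F_{i,e_i}(x_i)$ for $i=1,\dots,L$.

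Given the input, queries are drawn from the following distribution $\mu$. Draw $y$ uniformly. Then, for $i=1,\dots,L$, draw $x_i$ as a key of $F_{i,e_i}$ and draw $z_i$ uniformly.

**Lemma 3.1.** *For each $i\le L+1$, the $\ell_1$ distance between the law of $e_i$ under $\mu$ and the uniform law has expectation at most $L/\sqrt b$ over the input.*

*Proof.* Given the input, $e_{i+1}$ arises from $e_i$ by a Markov step that draws $t_i$ and drops $y_i$. Apply this step to a uniform $e_i$. All coordinates other than $x_i$ are then jointly uniform. Given them, the law of $x_i$ is an average of $\beta$ independent key distributions.

Each of these gives any fixed key a probability with mean $1/B$ and variance at most $1/B$. The expected distance from uniform is thus at most $B/\sqrt{B\beta}=1/\sqrt b$. Markov steps do not increase $\ell_1$ distance and $e_1$ is uniform, so the lemma follows by induction. ∎

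***Schemes.*** A *scheme* uses the input and public random coins to build a table of at most $2^w$ cells of $w$ bits, together with an *advice* string. The size of the advice is its entropy given the coins.

The query algorithm sees the query, the coins and the advice, and probes the table adaptively. On every query of positive probability, it either answers correctly or *gives up*. Probabilities are over the input, the coins and the query, and the coins are independent of the other two.

**Theorem 3.2 (Path Lookup).** *Let $w$ be sufficiently large. A scheme with $k\sigma$ cells and advice of size at most $k/w^2$ that gives up with probability at most $1/20$ must sometimes make more than $10^{-5}LR$ probes.*

The proof is in Appendices A and B. Intuitively, one lookup needs $\Omega(R)$ probes. Apart from a few popular cells, a probed address can be predicted only from a short range of layers. So, in a fast scheme, a typical layer predicts few of the probes. We can then answer a lookup in that layer by choosing the rest of the query so that its other probes fall in a small published sample of the table.

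## 4 Lower Bounds for Transactions

Fix a system with write slowdown $u$ and write delay at most an integer $\delta=P^{O(1)}$. Let $A$ be the least power of two that is at least $uw^6$. Let $a=\log A=\Theta(\log u)$ and $N=\delta A$. We will choose $L$ and $R\ge20$ so that
$$5^RaL\le\log P-1.\tag{1}$$
There are then $V=\beta^L\le P/2$ values of $t$, and we assign a separate reader process to each.

***The heap.*** For each layer $i$ there are records $(i,y_i,\dots,y_{L+1})$. For $i<L$, the left pointer of such a record leads to $(i+1,y_{i+1},\dots,y_{L+1})$. We call these records the *forest*. The directory lists the layer-1 records. The right pointer of the root leads to a balanced tree through which the writer can reach any record in $O(w)$ steps. All data words are initially 0, so the heap does not depend on the input.

***The base execution.*** Given an input, go through the values of $t$ in lexicographic order and do the following.

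1. A write transaction puts a new stamp in the root. It also makes the data word of each record $(i,y_i,\dots,y_{L+1})$ equal to $F_{i,e_i}(x_i)$, writing only the records that change.
2. Reader $t$ begins a transaction, reads the root, and is suspended.

Reader $t$ might have ended its transaction immediately, so it must have received the stamp of transaction $t$. Whenever it resumes, it must therefore see the version made by that transaction.

The bound on pieces shows that there are at most $3Lk\sigma/A$ writes to the forest. In both proofs below, a reader's first read takes at most $\delta+w^2$ instructions. The base execution then has
$$O\big(uw^2k\sigma/A+V(\delta+w^2)\big)=o(k\sigma)$$
instructions. We store the final values of all words that it accesses in a static dictionary. By [6], $m$ word-sized keys and values can be stored in $O(m)$ words with $O(1)$ worst-case probes per lookup. The dictionary thus fits in $k\sigma$ cells.

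### 4.1 Indexed Searches

**Theorem 4.1.** *Consider a system with write slowdown $u$, polynomial write delay and arbitrary initialization. For every $\tau\ge2$, some indexed search with $\tau$ reads takes time*
$$\Omega\Big(\tau\log\Big(2+\frac{\log P}{\tau\log u}\Big)\Big).$$
*This holds even if transactions change only data words.*

*Proof.* Let $L=\tau-1$. If $R=20$ violates (1), the claim is just $\Omega(\tau)$. Otherwise take the largest $R$ that satisfies (1). Suppose every such search takes at most $T$ instructions. We may assume $T\le w^2$, since $LR\le w^2$.

We build a scheme whose table is the dictionary. Its advice consists of the registers of the suspended readers, which take $O(Vw)\le k/w^2$ bits.

On query $(t,y)$, the scheme resumes reader $t$ alone at the end of the base execution. The reader jumps to $(1,y)$ and follows left pointers, so the data words it obtains are the answer. The simulation remembers the reader's new writes and looks up every other address in the dictionary. A word absent from the dictionary still has its initial value, which is known because it does not depend on the input.

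The scheme makes $O(T)$ probes and never gives up. Theorem 3.2 gives $T=\Omega(LR)$, as claimed. ∎

**Corollary 4.2.** *In such a system, if indexed searches have constant slowdown, then their delay is $\Omega(\log P/\log u)$.*

*Proof.* Take $\tau=\lfloor\varepsilon\log P/\log u\rfloor$. Choose the constant $\varepsilon$ so small that the bound of Theorem 4.1 is at least $2r\tau$, where $r$ is the slowdown. The delay is then at least $r\tau$. If $\tau<2$, the claim is trivial. ∎

### 4.2 Searches from the Root

**Theorem 4.3.** *Consider a system with write slowdown $u$, polynomial write delay and local initialization. If searches have slowdown $r$ and polynomial delay, then*
$$r=\Omega\Big(\log\Big(2+\frac{\log P}{\log^2u}\Big)\Big).$$
*In particular, $r=O(1)$ requires $u=2^{\Omega(\sqrt{\log P})}$.*

Intuitively, we replace the jump by a walk down a tree that has more leaves than the system can afford to inspect. We then repeat the construction until the additive delay is negligible.

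*Proof.* Let $\delta$ bound both delays. Let $R$ be the largest integer with $3\cdot20^Ra^2\le\log P-1$. We may assume $R\ge20$ and $r\le R$. Put $L=3\cdot4^Ra$. Then (1) holds and $2^L=\sigma^3$.

*The construction.* Write $y_{L+1}$ as a pair in $[\delta]\times[A]$, and call its first component $j$ the *group* of $y$. Add the following to the heap.

- There is a *link* record for each group, with the root serving as link 0. The layer-$L$ records of group $j$ point to link $j+1$, if it exists.
- For each pair $(t,j)$ there is a complete binary tree with $\sigma^3$ leaves. Each leaf initially points to a fixed layer-1 record of group $j$.
- Each leaf has its own *spare* records, one pointing to each layer-1 record.

The heap still has polynomial size. In the base execution, transaction $t$ also sets the left pointer of every link $j$ to tree $(t,j)$. This adds $O(uwV\delta)=o(k\sigma)$ instructions.

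To *redirect* a leaf to $y$, swap its pointer in the initial heap with that of its spare for $(1,y)$. This preserves all in-degrees. Call a leaf *touched* if it or one of its spares is inspected in computing the initial value of a word accessed so far. Redirecting an untouched leaf does not change the execution so far.

*Reference runs.* For each $t$ separately, we extend the base execution by running reader $t$ alone for $\delta$ rounds. In round $j$, after link $j$ has been read, select the first untouched leaf of tree $(t,j)$. Use the public coins to draw $y$ from $\mu$ conditioned on $(t,j)$. If this condition has probability zero, take any $y$ in group $j$. Redirect the leaf to $y$, and let the reader walk to the leaf and on through the forest.

If no leaf is untouched, the round is *spoiled* and the reader uses any leaf.

Each run is a search with at most $4\delta L$ reads, so it takes at most $5r\delta L$ instructions. Hence at most a $1/40$ fraction of the rounds take more than $200rL$ instructions.

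The base execution touches at most $uk\sigma$ leaves, and each run touches at most $5ur\delta L$ more. The fraction of the $V\delta$ rounds that are spoiled is therefore at most
$$\frac{uA\sigma+5urL}{\sigma^3}=o(1).$$

*The scheme.* The table is again the dictionary. For each reference run, the advice records the starting registers, the choices made and the values of the words accessed. This takes $O(V\delta w^3)\le k/w^2$ bits.

On a query $(t,y)$ in group $j$, replay run $t$ up to the selection of the leaf in round $j$. Give up if the round is spoiled. Otherwise redirect that leaf to the queried $y$ and simulate the round, giving up after $200rL$ instructions. The simulation knows the redirected heap, and so it knows all initial values. A completed round returns the correct answer.

Given the input and $(t,j)$, the simulated round is distributed as the reference round. By Lemma 3.1 with $i=L+1$, the law of $(t,j)$ is at expected distance $o(1)$ from uniform. So the scheme gives up with probability at most $1/40+o(1)$. It makes $O(rL)$ probes, and Theorem 3.2 gives $r=\Omega(R)$. ∎

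## 5 Implementing Transactions

In this section, the numbers of records and write transactions are at most $P^{O(1)}$.

**Theorem 5.1.** *There is a strictly serializable system with local initialization and the following worst-case times for a transaction with $\tau$ user instructions.*

- *A write transaction takes $O(u\tau)$.*
- *A search takes $O\big(\tau\log(2+\log P/\log^2u)\big)$.*
- *An indexed search takes $O\big(\tau\log\big(2+\frac{\log P}{\min(\tau,\log u)\log u}\big)\big)$.*
- *Any read transaction takes $O\big(\tau\log(2+\log P/\log u)\big)$.*

For $u\ge2^{\sqrt{\log P}}$, the second bound is $O(\tau)$ and the third is $O(\tau+\log P/\log u)$.

### 5.1 The Algorithm

Number the write transactions $1,2,\dots$, and let version 0 be the initial heap. Put $h=\lceil\frac12\log u\rceil$. Choose $\Lambda=O(\log P/h)$ so that all version numbers are below $2^{h\Lambda}$. The *block* of version $s$ at *scale* $\lambda$ is $\mathrm{blk}_\lambda(s)=\lfloor s/2^{h\lambda}\rfloor$.

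Let $\mathrm{last}_s(x)$ be the last transaction numbered at most $s$ that wrote record $x$, or 0 if there is none. Allocation counts as a write, and every write transaction is treated as writing the root.

We use the following directly addressed tables. They start at zero, except that `Val[x,0]` holds the initial contents of $x$.

- `Val[x,s]` holds the contents of $x$ after a transaction $s$ that wrote it.
- `Next[x,s]` is the first transaction after $s$ that wrote $x$. It is kept for $s=0$ and for each $s$ that wrote $x$.
- `First[x,λ,j]` is the first transaction in block $j$ of scale $\lambda$ that wrote $x$.
- `Prev[x,λ,j]` is the last transaction $s$ that wrote $x$ with $\mathrm{blk}_\lambda(s)<j$ and $\mathrm{blk}_{\lambda+1}(s)=\lfloor j/2^h\rfloor$.
- `Img[x,s,ρ]` is $\mathrm{last}_s(x')$, where $x'$ is reached from $x$ in version $s$ by a string $\rho$ of at most $h$ pointer choices. It is kept for each $s$ that wrote $x$. The zero entries are already correct for $s=0$.

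`First` and `Prev` form a trie over version numbers, in the style of Willard [7]. `Img` holds the images described in the introduction.

***Write.*** Transaction $s$ works on the latest contents of each record, using a private table of last writers. It copies a record to `Val[x,s]` before first changing it. At the end, it updates the other tables for every record it wrote, and then writes $s$ to a shared variable `Current`. Each written record costs $O(2^h\Lambda)=O(u)$ instructions.

***Read.*** A reader first sets $t$ to `Current`. Let `test(x,λ)` be the condition $1\le$ `First[x,λ,blk(λ,t)]` $\le t$.

A search keeps an *anchor* $(x_0,s_0,\lambda_0)$ and the string $\rho$ of choices it has made since $x_0$. It begins by reading `Val[root,t]`, with anchor $(\text{root},t,0)$ and empty $\rho$. It continues as follows.

```
locate(x, λ):                 // test(x,λ) holds, or λ = Λ
    if not test(x, λ): return (0, Λ)
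    λ' = least scale with test(x, λ')    // doubling search down from λ
    if λ' = 0: return (t, 0)
    return (Prev[x, λ'-1, blk(λ'-1, t)], λ')

anchor(x, λ):
    (s0, λ0) = locate(x, λ);  x0 = x;  ρ = empty
    return Val[x, s0]

follow(x, d):                 // x is pointer d of the record just read
    if |ρ| = h: return anchor(x, Λ)      // restart
    s = Img[x0, s0, ρd]
    if 1 <= Next[x, s] <= t: return anchor(x, λ0)
    ρ = ρd;  return Val[x, s]
```

A jump is also a restart, and calls `anchor(x,Λ)`. A general read transaction makes this call on every read.

### 5.2 Correctness and Delay

*Proof of Theorem 5.1.* Serialize each transaction at its access to `Current`. Transactions after $t$ can affect the entries that a reader of version $t$ consults in only one way: they can change a zero in `First` or `Next` to a value above $t$. This changes no test. It therefore suffices to show that every read returns `Val[x,`$\mathrm{last}_t(x)$`]`.

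The condition `test(x,λ)` holds exactly when $\mathrm{last}_t(x)$ is positive and lies in the scale-$\lambda$ block of $t$. It is thus monotone in $\lambda$. If the least such scale $\lambda'$ is 0, then $\mathrm{last}_t(x)=t$. Otherwise, $\mathrm{last}_t(x)$ lies in an earlier sibling of the scale-$(\lambda'-1)$ block of $t$, and `Prev` returns it. So `locate` is correct, and it takes time $O(\log(2+\lambda-\lambda'))$.

A search maintains two invariants. First, $s_0=\mathrm{last}_t(x_0)$, and $s_0$ lies in the scale-$\lambda_0$ block of $t$. Second, every record read since $x_0$ has the same contents in versions $s_0$ and $t$.

By the second invariant, `follow` obtains $s=\mathrm{last}_{s_0}(x)$. If the test on `Next` fails, then $s=\mathrm{last}_t(x)$. If it succeeds, then $s_0<\mathrm{last}_t(x)\le t$, so `test(x,λ0)` holds as `locate` requires. Both cases preserve the invariants.

For the time bounds, cut a search into *phases* at its restarts. Within a phase $\lambda_0$ never increases, so the differences $\lambda-\lambda'$ sum to at most $\Lambda$. By concavity, a phase with $m$ reads takes time $O(\phi(m))$, where $\phi(m)=m\log(2+\Lambda/m)$.

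Every phase has at least $h$ reads, except possibly the last phase and one ended by a jump. Since $\phi(m)$ increases and $\phi(m)/m$ decreases, the total time is $O(\tau\log(2+\Lambda/\min(\tau,h)))$. This is the bound for indexed searches.

In the first phase $s_0=t$, so each read takes constant time. A search with no jump therefore either takes time $O(\tau)$ or has $\tau\ge h$, which gives the bound for searches. Finally, any single read takes time $O(\log(2+\Lambda))$. ∎

### 5.3 Heaps with Fixed Pointers

Corollary 4.2 uses only writes to data words. For such transactions, it is nearly tight already at polylogarithmic write slowdown.

**Theorem 5.2.** *Suppose transactions change only data words. After preprocessing the heap, write transactions can have slowdown $O(\log^5P)$ while indexed searches take time $O(\tau+\log P)$.*

*Proof.* Take $h=\lceil\log\log P\rceil$. Let $W(x)$ be the sum of $4^{-\ell}$ over all pointer walks that end at $x$, where $\ell\ge0$ is the length of the walk. If there are $M$ records, then there are at most $M2^\ell$ walks of length $\ell$, so $1\le W(x)\le2M$.

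If $X$ is a set of records that each have a walk of length $\ell$ to $x$, then
$$W(x)\ge4^{-\ell}\sum_{x'\in X}W(x').\tag{2}$$
Hence only $O(8^h)$ records $x'$ can reach $x$ within $h$ steps and also satisfy $W(x')\ge W(x)/2^h$. We list these records in advance.

When the user writes $x$, the system *refreshes* every record on this list by rewriting its present contents. Refreshes cause no further refreshes. They count as writes for `Val`, `First` and `Prev`, and they create images. However, `Next` and the entries inside images refer only to writes made by the user. The reader's code and its invariants are unchanged. One user write now costs $O(8^h\cdot2^h\Lambda)=O(\log^5P)$.

Suppose the test on `Next` succeeds at $x$. Then the user wrote $x$ in $(s_0,t]$ without causing a refresh of $x_0$, so $W(x)>2^hW(x_0)$. By (2), $\log W$ falls by at most 2 per pointer step, and its range has length $O(\log P)$. The test therefore succeeds $O((\tau+\log P)/h)$ times on each side of the jump.

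There are also $O(1+\tau/h)$ restarts. Each call to `anchor` costs $O(\log(2+\Lambda))=O(h)$, which gives the bound. ∎

### 5.4 Discussion

The matching bounds concern searches. A reader that holds several pointers can reuse one old anchor many times, which defeats the phase argument. For such readers, Theorems 4.3 and 5.1 give slowdown $\Theta(\log\log P)$ under local initialization when $\log u\le(\log P)^{1/2-\varepsilon}$. They leave a gap for larger $u$.

We have not removed local initialization from Theorem 4.3. The lower bounds also do not cover systems that restart a reader or run its code on another process.

Finally, our algorithms write $O(u)$ words per user instruction into sparse tables and never reclaim them. Adding the precise garbage collection of [1] remains open.

## 6 Related Work

Driscoll et al. [2] make linked structures of constant in-degree persistent with constant amortized overhead. Brodal [8] makes the bound worst-case for partial persistence. For arbitrary in-degree, fat nodes [2] have logarithmic overhead per access, and persistent arrays [9] have doubly logarithmic overhead. Straka [4] gives a matching bound for a single array lookup, based on the predecessor lower bound of Pătraşcu and Thorup [3]. Their trade-off implies that constant-time isolated lookups need polynomial write overhead. Theorem 5.1 shows that searches need much less.

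Work following [1] gives concurrent snapshots based on version lists [10] and collects those lists with time and space bounds [11]. In these systems, the cost of a read depends on the number of versions it passes.

Looking up one key in the lists along a path is the setting of fractional cascading [12]. Afshani [13] and Afshani and Cheng [14] prove pointer-machine lower bounds for its dynamic and two-dimensional forms. Theorem 3.2 concerns the static, one-dimensional form on a forest of large degree, and holds in the cell-probe model.

Pătraşcu [5] relates persistence to butterfly graphs. His lower bound amounts to a constant number of probes per layer, whereas ours needs an unbounded number per layer.

Lemma A.1 below is an expected-cost form of the cell-probe elimination argument of [3], included for completeness. The direct-sum property proved in [3] concerns one query among many stored instances, while Appendix B adds up the costs of many correlated lookups. That appendix draws on cell sampling [15], on the notion of spread set families [16], and on the covering proof of the Hardy–Littlewood maximal inequality.

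## A Proof of the Bound for One Lookup

**Lemma A.1.** *Let $0\le j\le R$. The input consists of $m$ independent depth-$j$ instances. A query consists of a uniform index $e$ and a key $x$ of instance $e$, and asks for $F_e(x)$. Charge 1 for each probe and $R$ for giving up. For large $w$, every scheme with $m\sigma_j$ cells and advice of size at most $m/w$ has expected cost at least $j/4$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, we may assume that the scheme gives up with probability below $1/4$.

*The first probe.* Let $Z_e$ denote instance $e$ and let $U$ denote the advice. By independence, $\sum_eI(Z_e;U\mid\text{coins})\le m/w$. By Pinsker's inequality, the law of $(\text{coins},U,e,Z_e,x)$ is within $o(1)$ of an *ideal* law in which $(Z_e,x)$ is drawn afresh.

Under the ideal law, an answer given without any probe is wrong half the time. Under the real law it is never wrong. Such answers therefore have probability $o(1)$, and the scheme makes a probe with probability at least $3/4-o(1)$.

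Put $\kappa=w^2\sqrt{\sigma_j}$ and $p=w^2/\sqrt{\sigma_j}$. Given the coins and $U$, call a cell *heavy* for $(e,x')$ if it is the first probe for at least a $1/\kappa$ fraction of the values $x''$. Call it *light* otherwise.

Let $E$ be the event that either the mode is low and the first probe is heavy, or the mode is high and the first probe is light. Under the ideal law, the mode is independent of $(\text{coins},U,e,x)$. So $\Pr[E]\ge3/8-o(1)$ under both laws.

*Removing that probe.* We build a scheme for the $m'=m\sigma_j^{3/4}$ subinstances. It uses the same table, which has $m'\sigma_{j-1}$ cells. The top-level modes and values $\alpha_e$ become public coins. So does a set $\Sigma$ that contains each cell independently with probability $p$.

Add to the advice the contents of $\Sigma$. For each low instance $e$, also add the contents of the at most $\kappa$ cells that are heavy for $(e,\alpha_e)$. Since $\sigma_j^{1/4}\ge w^6$, the new advice has size at most
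$$m/w+2mw^3\sqrt{\sigma_j}\le m'/w.$$

A new query amounts to an index $e$ and a key of $G_e$. If $e$ is low, use this key as $x''$ and run the old scheme with $x'=\alpha_e$. A heavy first probe is now free.

If $e$ is high, use the key as $x'$ and choose $x''$ as follows. Set $f(x'')=\mathbf 1[c\in\Sigma]/p$ if the first probe is a light cell $c$, and $f(x'')=1$ otherwise. Let $\bar f$ be the average of $f$ over the $D$ possible values of $x''$. Over the choice of $\Sigma$, it has mean 1 and variance at most $1/(\kappa p)=w^{-4}$.

Choose each $x''$ with probability $f(x'')/(D\max(1,\bar f))$ and run the old scheme. With the remaining probability, give up. This remaining probability has expectation at most $w^{-2}$. Averaged over $\Sigma$, each $x''$ is chosen with probability at most $1/D$, and a light first probe is now free.

The expected cost falls by at least $\Pr[E]-R/w^2\ge1/4$, which completes the induction. ∎

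## B Proof of the Path Lookup Theorem

Suppose that a scheme as in Theorem 3.2 always makes at most $T\le10^{-5}LR$ probes. Then $T\le w^2$. We may assume that no query probes a cell twice. Put $n=\lfloor R/20\rfloor\ge R/40$ and $v_i=(e_i,x_i)$.

Until Section B.3, fix the input and the coins. Let $\pi(c)$ be the probability under $\mu$ that cell $c$ is probed. Call $c$ *popular* if $\pi(c)>w^6/k$. There are at most $k/w^4$ popular cells. Let $\Gamma(q)$ be the set of unpopular cells that $q$ probes.

For a given value of $v_i$, define the *distance* of an unpopular cell $c$ from layer $i$ by
$$d_i(c)=-\log_b\Pr_\mu[c\in\Gamma\mid v_i].$$

**Definition B.1.** A query $q$ is *sparse at layer $i$* if, for every real $D\ge1$, at most $nD$ cells of $\Gamma(q)$ have $d_i(c)\le D$. Here distances are taken at $v_i(q)$.

### B.1 Most Layers Are Sparse

**Lemma B.2.** *For $q\sim\mu$ and a uniform layer $i$, the query $q$ is sparse at $i$ with probability at least $19/20-o(1)$.*

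*Proof.* Call a value of $v_i$ *rare* if its probability is below $1/(w^2kB)$. Each $v_i$ has $kB$ possible values. So with probability at least $1-1/w$, none of $v_1,\dots,v_L$ is rare.

Fix layers $i<i'$ and an unpopular cell $c$. Put $\theta=b^{-(i'-i)/4}$. We use three observations.

- By Markov's inequality, $d_i(c)\le(i'-i)/4$ holds with probability at most $\pi(c)/\theta$.
- By the same bound at layer $i'$, at most $w^2kB\,\pi(c)/\theta$ non-rare values of $v_{i'}$ have $d_{i'}(c)\le(i'-i)/4$.
- Given $v_i$, any one value of $v_{i'}$ has probability at most $\theta^4$. This is because $v_{i'}$ includes $z_i,\dots,z_{i'-1}$, which are still uniform.

Multiply these bounds and sum over unpopular $c$, using $\sum\pi(c)^2\le Tw^6/k$. The result is at most $w^{10}B/\sqrt b$. Its sum over all pairs of layers is $o(1)$. Hence, with probability $1-o(1)$, every unpopular $c$ and all $i\ne i'$ satisfy
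$$\max\big(d_i(c),d_{i'}(c)\big)>|i-i'|/4.\tag{3}$$

Consider a query that satisfies (3). Give each $c\in\Gamma(q)$ a *home*, which is a layer that minimizes $d_i(c)$. By (3), if $d_i(c)\le D$, then the home of $c$ is within $4D$ of $i$.

So for each layer $i$ at which $q$ is not sparse, there is a $D_i\ge1$ such that $[i-4D_i,i+4D_i]$ contains the homes of more than $nD_i$ cells. This interval contains at most $9D_i$ integers.

Take a minimal subfamily of these intervals with the same union. It covers no point more than twice, so $\sum nD_i\le2T$ over the subfamily. The number of layers at which $q$ is not sparse is therefore at most $18T/n\le L/20$. ∎

### B.2 Simulating a Sparse Layer

Fix a layer $i$ and a value $v$ of $v_i$ with positive probability. Let $\nu$ be $\mu$ conditioned on $v_i=v$.

The probability $\mu(q)$ is proportional to a product with one key probability per layer, and the layer-$i$ factor is constant given $v$. Thus $\nu$ can be computed from $v$ and the instances of the *other* layers. All queries in its support have the same layer-$i$ answer.

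Call such a query *good* if it is sparse at $i$ and the scheme answers it. Put $p=\sigma^{-2}$ and $\kappa=\sigma^3$. Let $\Sigma_1,\dots,\Sigma_T$ be independent sets, each containing every cell independently with probability $p$.

**Lemma B.3.** *Suppose we are given $\nu$, the coins, the advice, and the addresses and contents of the popular cells and of the sets $\Sigma_s$. Then, with at most $n$ probes, we can either output the layer-$i$ answer or give up. The probability of an output is at least $\nu(\mathrm{good})-o(1)$.*

*Proof.* Let $c_s(q)$ be the $s$-th probe of $q$ if it exists and is unpopular, and $\bot$ otherwise.

*The procedure.* We define a tree of depth $T$ whose nodes carry measures on queries. The root carries $\nu$. Consider a node at depth $s-1$ with a measure $\omega$ of total mass $|\omega|>0$. Call an unpopular cell $c$ *heavy* if $\omega\{q:c_s(q)=c\}\ge|\omega|/\kappa$, and *light* otherwise. The node has the following children.

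- Each heavy cell $c$ gives a *heavy child*, which carries $\omega$ restricted to $\{q:c_s(q)=c\}$.
- One further child gives $q$ the weight $\omega(q)$ if $c_s(q)=\bot$, the weight $\omega(q)\mathbf 1[c_s(q)\in\Sigma_s]/p$ if $c_s(q)$ is light, and weight 0 otherwise.

The procedure walks down the tree, choosing each child with probability proportional to its mass. On entering a heavy child, it probes the corresponding cell. It gives up if all children have mass zero, or if it would need more than $n$ probes.

By induction, at depth $s$ the procedure knows the results of the first $s$ probes of every query in the current support. It can therefore compute the children. At depth $T$ it outputs the layer-$i$ answer if the scheme answers some query in the support.

*Masses approximate probabilities.* Ignore the probe limit for the moment. Let $\Delta_s$ be the $\ell_1$ distance between the masses of the depth-$s$ nodes and the probabilities of reaching them.

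Let $S_\omega$ be the total mass of the children of a node $\omega$ at depth $s-1$. The triangle inequality gives
$$\Delta_s\le\Delta_{s-1}+\sum_\omega\big|S_\omega-|\omega|\big|.$$
Given $\Sigma_1,\dots,\Sigma_{s-1}$, the variable $S_\omega$ has mean $|\omega|$ and variance at most $|\omega|^2/(\kappa p)$. The expected total mass at each depth is 1. Hence $\mathbb E\Delta_T\le T/\sqrt\sigma=o(1)$.

Each query lies in the support of at most one node per depth, and its weight is a martingale in the depth. So the good queries have expected total weight $\nu(\mathrm{good})$ at the leaves. The procedure succeeds at every leaf that contains a good query and is reached by at most $n$ heavy steps. It remains to show that the good queries with more than $n$ heavy steps have expected final weight $o(1)$.

*Few heavy steps.* Call an unpopular cell *far* if $d_i(c)>1$. For a good query $q$, at most $n$ cells of $\Gamma(q)$ are not far. So if $q$ takes more than $n$ heavy steps, one of them is on a far cell. Let $s$ be the first such step.

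Whether this happens at step $s$ is determined by $\Sigma_1,\dots,\Sigma_{s-1}$. By the martingale property, we may therefore charge $q$ its weight at depth $s-1$ in place of its final weight. All earlier far cells of $q$ were light, so this charge is at most $p^{-n}\nu(q)g_s(q)$, where
$$g_s(q)=\prod_{s'<s,\ c_{s'}(q)\text{ far}}\frac{\mathbf 1[c_{s'}(q)\in\Sigma_{s'}]}{p}.$$

For a far cell $c$, define
$$X_{s,c}=\sum_{q\text{ good},\ c_s(q)=c}\nu(q)g_s(q).$$
Charges arise only at nodes reached by at most $n$ heavy steps. There are at most $T(T\kappa+1)^n$ such internal nodes, and each has at most $\kappa$ heavy cells. So at most $(T\kappa+1)^{n+1}\le\sigma^{4n+4}$ pairs $(s,c)$ are charged. The total charge is thus at most
$$p^{-n}\sigma^{4n+4}\Big(\sum_{s,c}X_{s,c}^2\Big)^{1/2}.\tag{4}$$

For any two queries, $\mathbb E[g_s(q)g_s(q')]\le p^{-|\Gamma(q)\cap\Gamma(q')|}$. Fix a good $q$. Group the queries $q'$ that share a far cell with $q$ by a shared cell of greatest distance. There are at most $T$ groups.

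Consider a group whose cell has distance $d>1$. By the definition of distance, the group has $\nu$-mass at most $b^{-d}$. Since $q$ is sparse, each member shares at most $nd$ cells with $q$. The group therefore contributes at most $(p^{-n}/b)^d\le p^{-n}/b$. Summing over the groups, over $s$ and over $q$ gives
$$\mathbb E\sum_{s,c}X_{s,c}^2\le T^2p^{-n}/b.$$

By Jensen's inequality, the expectation of (4) is at most $T\sigma^{7n+4-R}\le\sigma^{7n+5-R}$. This is $o(1)$, since $n\le R/20$ and $R\ge20$. ∎

### B.3 Proof of Theorem 3.2

All the $o(1)$ terms above are uniform in the input and the coins. Averaging Lemma B.2 over both, we can fix a layer $i$ at which the query fails to be sparse with probability at most $1/20+o(1)$.

We build a scheme for one lookup among the $k$ instances of layer $i$. Its public coins include the old coins, the instances of all other layers, and the sets $\Sigma_s$. Its table is the old table. Its advice is the old advice, the popular cells with their addresses, and the contents of the sets $\Sigma_s$. This has size at most
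$$k/w^2+O(k/w^3)+Tpk\sigma w\le k/w.$$

On a query $v=(e,x)$, the scheme runs the procedure of Lemma B.3. It gives up if $e_i=e$ has probability zero under $\mu$, which it can tell from the other layers.

When $v$ is distributed as $v_i$, the scheme gives up with probability at most $1/20+1/20+o(1)$. By Lemma 3.1, making $e$ uniform changes this probability by $o(1)$. The expected cost is thus at most
$$n+R\big(1/10+o(1)\big)<R/4,$$
which contradicts Lemma A.1. ∎
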